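\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\R}{\mathrm R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Large deviations of the whole error curve of regularized linear discriminant analysis under general covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

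\begin{abstract}
Wang and Jiang (2018) found the limit in probability of the misclassification rate of regularized linear discriminant analysis (RLDA) at a fixed penalty, when the dimension $p$ and the sample size $n$ grow proportionally. In the same Gaussian model we prove a large deviation principle at speed $n$ for the whole error curve. It holds jointly over penalties and, more generally, over any compact family of positive spectral filters. The rate function is a contraction of an explicit log-determinant entropy. It vanishes only at the limiting curve, and it detects isolated population eigenvalues that the limit ignores. The proof rests on an exact tridiagonal model for the sample covariance matrix, valid for every population covariance. We also reduce the rate at one penalty to a problem in a few scalars, and we treat classifiers tuned on the training sample.
\end{abstract}

\tableofcontents

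\section{Introduction}

Fisher's discriminant inverts a sample covariance matrix, and so it becomes unreliable when the number of features is comparable to the number of observations. The usual remedy is to add $\lambda I_p$ before inverting, which gives the RLDA classifier (Friedman, 1989). Its misclassification rate depends on the training sample. In practice $\lambda$ is chosen from that same sample, so the relevant random object is the error as a function of $\lambda$. This paper determines the exponential order of the probability that this function takes an atypical shape.

The typical error is well understood. Bickel and Levina (2004) showed that Fisher's rule can degenerate to guessing when $p/n\to\infty$. For proportional $p$ and $n$, Dobriban and Wager (2018) computed the limiting error of RLDA with random class means. Wang and Jiang (2018, Theorem 3.1) obtained it for deterministic means, general covariance and unequal class sizes; see also Elkhalil et al.\ (2017). Zhang et al.\ (2025) proved that, at a given $\lambda$, a finite-sample version of this formula is accurate to order $n^{-1/2+\epsilon}$ outside an event of polynomially small probability.

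Less is known about the tails. Moustakas (2011) computed the tails of one resolvent entry of an isotropic complex Wishart matrix by a Coulomb gas argument. Bartolucci et al.\ (2026) studied large deviations of regression losses by the replica method. Zhu and Lu (2026) obtained a large deviation principle at speed $n^2$ for a ridge risk that is a function of the sample eigenvalues. The error of RLDA also depends on how the sample eigenvectors are aligned with the means and with the population eigenvectors. Closest to our question, Asgari, Montanari and Saeed (2025) used the Kac--Rice formula to bound from above the probability of an atypical minimizer of one given empirical risk.

We prove matching upper and lower bounds, for a continuum of classifiers at once. Our contributions are as follows.
\begin{itemize}
\item For every $n$, $p$ and $\Sigma$, we decompose the sample covariance matrix into rank-one terms whose Gram matrix is tridiagonal. These terms are generated exactly from independent chi-square variables and Gaussian vectors (Theorem \ref{thm:model}).
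\item We strengthen the convergence in probability of Wang and Jiang to a functional large deviation principle for all spectral rules in a compact family (Theorem \ref{thm:main}). This is the main result. At one penalty we evaluate the rate in terms of a few scalars (Theorem \ref{thm:one}).
\item We obtain large deviations for data-tuned rules. For general $\Sigma$ and general means, a plug-in choice of $\lambda$ comes within $\epsilon$ of the best choice except with exponentially small probability (Proposition \ref{prop:tune}).
\end{itemize}
The results concern deviations of fixed size. They do not refine what is known at the scale $n^{-1/2}$.

Several of our tools have earlier sources. Our recursion is a form of Golub--Kahan (1965) bidiagonalization, whose law for $\Sigma=I_p$ is due to Silverstein (1985); see also Dumitriu and Edelman (2002). Exposing a Gaussian matrix along adaptively chosen directions is the method of Bolthausen (2014) and Lu (2021). Gamboa, Nagel and Rouault (2016, 2019) derived large deviations of spectral measures of invariant ensembles from tridiagonal models and from log-determinant entropies. Austin (2025) studies related entropies for random unitary matrices. The influence of outliers on Gaussian quadratic forms goes back to Bercu, Gamboa and Rouault (1997) and Ma\"ida, Najim and P\'ech\'e (2007). The proof of Theorem \ref{thm:one} starts from an identity of Kac--Rice type.

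Section 2 defines the classifiers and gives the tridiagonal model. Section 3 states the large deviation results, and Section 4 works out two examples. The proofs are in the Appendix.

\section{Regularized Linear Discriminant Analysis}

We observe independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, where $\Sigma\succ0$. Put $n=n_1+n_2$, $m=n-2$ and $d=\bar X_1-\bar X_2$, and let $S_n$ be the pooled covariance matrix with divisor $m$. A \emph{filter} is a continuous function $f:[0,\infty)\to(0,\infty)$. It defines the classifier
\[
\delta_f(X)=\mathbb I\Big\{\Big(X-\frac{\bar X_1+\bar X_2}{2}\Big)\trans f(S_n)\,d>0\Big\}.
\]
Positive multiples of $f$ give the same rule. RLDA corresponds to $f_\lambda(s)=\lambda/(\lambda+s)$, and $f_\infty\equiv1$ gives the nearest centroid rule.

Write $\mu=\Sigma^{-1/2}(\mu_1-\mu_2)$, $\Delta=\|\mu\|$, $W=\Sigma^{-1/2}S_n\Sigma^{-1/2}$ and
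\[
\eta_0=\Sigma^{-1/2}d,\qquad \eta_{-1}=\tfrac12\Sigma^{-1/2}(\bar X_1+\bar X_2-\mu_1-\mu_2).
\]
Let $\cE(x,w)=\frac12\Phi(-x/2+w)+\frac12\Phi(-x/2-w)$, where $\Phi$ is the standard normal distribution function. With equal class weights, the error of $\delta_f$ given the training sample is
\begin{equation}\label{err}
\R(f)=\cE(x,w),\qquad x=\frac{\ip u\mu}{\|u\|},\quad w=\frac{\ip u{\eta_{-1}}}{\|u\|},\quad u=\Sigma^{1/2}f(S_n)\Sigma^{1/2}\eta_0 .
\end{equation}
Set $\nu_n=m(1/n_1+1/n_2)$ and $\kappa_n=(n_2-n_1)/(2n)$. The midpoint of the sample means equals the grand mean plus $\kappa_nd$, and the grand mean is independent of $d$. Hence
\begin{equation}\label{start}
\eta_0=\mu+\sqrt{\nu_n}\,g_0,\qquad \eta_{-1}=\sqrt{m/n}\;g_{-1}+\kappa_n(\eta_0-\mu),
\end{equation}
where $g_{-1},g_0\sim N(0,I_p/m)$ and $W\sim\mathrm{Wishart}(I_p/m,m)$ are independent.

\subsection{A tridiagonal model}

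Starting from $\xi_0=d$ and $S^{(0)}=S_n$, define for $1\le j\le k_n=\min(m,p)$
\begin{equation}\label{rec}
\xi_j=\frac{S^{(j-1)}\xi_{j-1}}{(\xi_{j-1}\trans S^{(j-1)}\xi_{j-1})^{1/2}},\qquad S^{(j)}=S^{(j-1)}-\xi_j\xi_j\trans .
\end{equation}
Put $\eta_j=\Sigma^{-1/2}\xi_j$, and $\eta_j=0$ for $j>k_n$.

\begin{thm}\label{thm:model}
For all $m,p\ge1$, $\Sigma\succ0$ and $\mu$, the recursion \eqref{rec} is almost surely well defined, and $W=\sum_{j\ge1}\eta_j\eta_j\trans$. The matrix $(\eta_i\trans\Sigma\eta_j)_{0\le i,j\le k_n}$ is tridiagonal, with positive entries next to the diagonal. Moreover, $(\eta_j)_{-1\le j\le k_n}$ has the law of the sequence generated by \eqref{start}, $P_0=I_p$ and
\begin{equation}\label{model}
e_j=\frac{P_{j-1}\Sigma\eta_{j-1}}{\|P_{j-1}\Sigma\eta_{j-1}\|},\qquad P_j=P_{j-1}-e_je_j\trans,\qquad \eta_j=\alpha_je_j+P_jg_j ,
\end{equation}
where $\alpha_j>0$, $m\alpha_j^2\sim\chi^2_{m-j+1}$, $g_j\sim N(0,I_p/m)$, and all the $\alpha_j$ and $g_j$ are independent.
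\end{thm}

Because of the tridiagonal structure, a polynomial filter of degree $k$ involves only the first $k$ steps of \eqref{model}, whatever $n$ and $p$ are.

\section{Large Deviations of the Misclassification Rate}

Let $t_1,\dots,t_p$ be the eigenvalues of $\Sigma$, and let $\Pi_B$ be its spectral projection on a set $B$. We keep $\Delta>0$ fixed and use the following conditions.
\begin{enumerate}
\item[(C1):] $p/n_j\to y_j\in(0,\infty)$ for $j=1,2$.
\item[(C2):] All $t_i$ lie in $(0,c_0]$, and $p^{-1}\sum_i\delta_{t_i}\to H\ne\delta_0$ weakly.
\item[(C3):] The measures $G_n(B)=\|\Pi_B\mu\|^2$ converge weakly to a measure $G$.
\item[(C4):] For every $t$, the lower and upper limits in $n$ of $\#\{i:|t_i-t|<\epsilon\}$ tend to a common value $N(t)\in\{0,1,\dots,\infty\}$ as $\epsilon\downarrow0$.
\end{enumerate}
Under (C1),
\[
\frac pm\to y=\frac{y_1y_2}{y_1+y_2},\qquad \nu_n\to\nu=\frac{y_1+y_2}{y},\qquad \kappa_n\to\kappa=\frac{y_1-y_2}{2(y_1+y_2)}.
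\]
Conditions (C1)--(C3) are those of Wang and Jiang, who express (C3) through Stieltjes transforms. We exclude $H=\delta_0$, which cannot occur when the eigenvalues are bounded away from zero. Condition (C4) records the outliers. It always holds along a subsequence: make the eigenvalue counts of all rational intervals converge. The set $\cK=\{t:N(t)>0\}$ is closed, and its points with $N(t)<\infty$ are isolated.

For $0<\lambda<\infty$ let $b_\theta(t)=\theta t/(\lambda+\theta t)$. Let $\gamma=\gamma(\lambda)\in(0,1)$ be the root of $\gamma+y\int b_\gamma\,dH=1$, and put
\begin{equation}\label{typ}
\rho_*=\Big(\frac{\int b_\gamma^2\,dG+\nu y\int b_\gamma^2\,dH}{1-y\int b_\gamma^2\,dH}\Big)^{1/2},\qquad
x_*=\frac{\int b_\gamma\,dG}{\rho_*},\qquad z_*=\frac{\nu(1-\gamma)}{\rho_*}.
\end{equation}
The theorem of Wang and Jiang says that $\R(f_\lambda)\to\R_\infty(\lambda):=\cE(x_*,\kappa z_*)$ in probability. In their notation, $\gamma=1-y+y\lambda m_0(-\lambda)$, $H_1\Delta^2=\rho_*x_*/\gamma$, $R_1=(1-\gamma)/(y\gamma)$ and $H_2\Delta^2+(y_1+y_2)R_2=\rho_*^2/\gamma^2$. Our proofs do not use that theorem.

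A sequence $Y_n$ satisfies the \emph{large deviation principle} (LDP) with rate $I$ if $I$ has compact level sets and, for every Borel set $A$,
\[
-\inf_{A^\circ}I\le\liminf_n n^{-1}\log\pr(Y_n\in A)\le\limsup_n n^{-1}\log\pr(Y_n\in A)\le-\inf_{\bar A}I .
\]
Throughout, $\varphi(s)=s-1-\log s$.

\subsection{Dimension effect on the error curve}

A \emph{configuration} is a symmetric array $M=(M_{ij})$ of finite signed measures on $[0,c_0]$ such that the finite principal blocks of $M(B)$ are positive semidefinite for every $B$. Configurations carry the topology of entrywise weak convergence. Vectors $\eta_i\in\mathbb R^p$ have the configuration $M_{ij}(B)=\ip{\eta_i}{\Pi_B\eta_j}$. Conversely, every configuration arises in this way from vectors in the Hilbert space $L^2(M)$, with multiplication by $t$ in place of $\Sigma$. We keep the symbols $\eta_i$ and $\Sigma$ for these objects. Thus $\ip{\eta_i}{\Sigma^k\eta_j}$ means $\int t^k\,dM_{ij}$.

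Put $\eta_{-2}=\mu$, and let $M_n$ be the configuration of the vectors $(\eta_j)_{j\ge-2}$ of Section 2. For any configuration with this index set, define
\[
J_{ij}=\ip{\eta_i}{\Sigma\eta_j}\quad(i,j\ge0),\qquad \Gamma_k=\big(\ip{\Sigma\eta_i}{\Sigma\eta_j}\big)_{0\le i,j<k}.
\]
Let $\eta_j^\perp$ be the component of $\eta_j$ orthogonal to $\mu,\Sigma\mu,\Sigma^2\mu,\dots$. Let $D_k(t)$ be the density with respect to $H$ of the absolutely continuous part of the configuration of $\eta_{-1}^\perp,\dots,\eta_k^\perp$. It is a matrix of order $k+2$. For $k\ge1$ set
\begin{equation}\label{Ik}
\begin{split}
2I_k(M)={}&\|\eta_{-1}-\kappa(\eta_0-\mu)\|^2+\frac{\|\eta_0-\mu\|^2}{\nu}+\sum_{j=1}^k\big(\|\eta_j\|^2-1-\log J_{j-1,j}^2\big)\\
&+\log\det\Gamma_k-y\int\log\det\frac{D_k(t)}{y}\,dH(t)-y(k+2-\log\nu).
\end{split}
\end{equation}
A finite configuration whose first vector is $\mu$ is \emph{admissible} if its first diagonal entry is $G$, it is supported by $\cK$, and $\rank M(\{t\})\le N(t)$ for all $t$. Formula \eqref{Ik} applies when
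\begin{enumerate}
\item[(a)] the block of $M$ with indices $-2,\dots,k$ is admissible;
\item[(b)] $(J_{ij})_{0\le i,j\le k}$ is tridiagonal and $J_{j-1,j}>0$ for $1\le j\le k$;
\item[(c)] the integral in \eqref{Ik} is finite.
\end{enumerate}
Otherwise $I_k(M)=\infty$. Finally, $I=\sup_kI_k$.

Let $\cM_L$ be the closed set of configurations for which $J$ is tridiagonal, $J_{01}\ge1/L$, and all finite blocks of $(\ip{\eta_i}{\eta_j})$ have operator norm at most $L$. On $\cM_L$ the operators
\[
W_M=\sum_{j\ge1}\eta_j\otimes\eta_j,\qquad S_M=\Sigma^{1/2}W_M\Sigma^{1/2}
\]
are bounded. We define $\R_M(f)$ by \eqref{err} with $S_M$ in place of $S_n$. By Theorem \ref{thm:model}, $\R(f)=\R_{M_n}(f)$.

\begin{thm}\label{thm:main}
Assume (C1)--(C4). Let $\cF$ be a set of filters that is compact under locally uniform convergence, for example $\{f_\lambda:\lambda_0\le\lambda\le\infty\}$ with $\lambda_0>0$.
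\begin{enumerate}
\item[(i)] $M_n$ satisfies the LDP with rate $I=\lim_kI_k$. Each level set of $I$ lies in some $\cM_L$. The function $I$ has exactly one zero $M_*$, which does not depend on $N$.
\item[(ii)] The random function $(\R(f))_{f\in\cF}$ satisfies the LDP in $C(\cF)$, under the uniform norm, with rate
\[
I_\cF(r)=\inf\{I(M):\ \R_M(f)=r(f)\text{ for all }f\in\cF\}.
\]
\item[(iii)] $\R_{M_*}(f_\lambda)=\R_\infty(\lambda)$ for $0<\lambda<\infty$. For $\epsilon>0$ let $c(\epsilon)=\inf\{I(M):\sup_\cF|\R_M-\R_{M_*}|\ge\epsilon\}$. Then $c(\epsilon)>0$ and, for all but countably many $\epsilon$,
\begin{equation}\label{tail}
\frac1n\log\pr\Big\{\sup_{f\in\cF}|\R(f)-\R_{M_*}(f)|\ge\epsilon\Big\}\longrightarrow-c(\epsilon).
\end{equation}
\end{enumerate}
Under (C1)--(C3) alone, the left side of \eqref{tail} has a negative upper limit for every $\epsilon>0$.
\end{thm}

The last assertion contains the theorem of Wang and Jiang. Part (ii) also covers events that involve all penalties simultaneously, such as the event that no $\lambda\ge\lambda_0$ gives an error below a prescribed level. Section \ref{sec:spike} shows that (C1)--(C3) do not determine the rate.

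\subsection{The rate at a fixed $\lambda$}

Fix $0<\lambda<\infty$ and take $u=\Sigma^{1/2}(S_n+\lambda I_p)^{-1}d$. Let $\omega_n=(x,z,\theta,\rho)$, with $x$ as in \eqref{err} and
\[
z=\frac{\ip u{\eta_0-\mu}}{\|u\|},\qquad \rho=\ip u{Wu}^{1/2},\qquad \theta=\frac{\rho}{\|u\|}.
\]
Thus $\theta$ is the ratio of the within-class standard deviation of the score in the training sample to that in the population. Put
\[
\Psi(\theta)=\varphi(\theta)+y\int\log(1+\theta t/\lambda)\,dH(t),\qquad \cK_1=\{t:N(t)=1,\ G(\{t\})>0\}.
\]
For $T\in\mathbb R^3$ and $\theta,\sigma>0$ define
\begin{equation}\label{primal}
\Lambda_{\theta,\sigma}(T)=\inf_{\chi,\pi}\Big\{\frac{\int(\chi-1)^2dG}{2\sigma^2}+\frac{\pi(\cK)-y}{2}-\frac y2\int\log\frac{\pi'}{y}\,dH\Big\}.
\end{equation}
Here $\chi\in L^2(G)$, $\pi$ is a finite measure on $\cK\setminus\cK_1$ whose absolutely continuous part has $H$-density $\pi'$, and the constraints are
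\[
\int b_\theta^k\chi^2dG+\sigma^2\int b_\theta^k\,d\pi=T_k\quad(k=1,2),\qquad\int b_\theta\chi\,dG=T_3 .
\]

\begin{thm}\label{thm:one}
Under (C1)--(C4), $\omega_n$ satisfies the LDP in $\Omega=\mathbb R^2\times(0,\infty)^2$ with rate
\begin{equation}\label{one}
\mathcal I_\lambda(\omega)=\{\Psi(\theta)-\Psi(\gamma)\}+\frac{\{\rho z-\nu(1-\theta)\}^2}{2\nu\sigma^2}+\Lambda_{\theta,\sigma}(T),
\end{equation}
where $\sigma^2=\nu+\rho^2$ and $T=\big(\rho\{x+z+(1-\theta)\rho\},\ \rho^2,\ \rho x\big)$. The three terms are nonnegative, and they vanish together only at $\omega_*=(x_*,z_*,\gamma,\rho_*)$. The rate of $\R(f_\lambda)$ at the level $r$ is
\begin{equation}\label{sumrule}
\inf\{I(M):\R_M(f_\lambda)=r\}=\inf\{\mathcal I_\lambda(\omega)+\zeta^2/2:\ \cE(x,\kappa z+\zeta)=r\}.
\end{equation}
If $\cK_1$ is empty, then
\begin{equation}\label{dual}
\Lambda_{\theta,\sigma}(T)=\sup_a\Big[\frac1{2\sigma^2}\Big\{a_1T_1+a_2T_2+2a_3T_3+\Delta^2-\int\frac{(1+a_3b_\theta)^2}{Q}\,dG\Big\}+\frac y2\int\log Q\,dH\Big],
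\end{equation}
where $Q=1-a_1b_\theta-a_2b_\theta^2$ and the supremum is over those $a\in\mathbb R^3$ with $Q>0$ on $\cK$.
\end{thm}

\begin{rem}
The Mar\v cenko--Pastur equation for $\gamma$ is the condition $\Psi'(\gamma)=0$. Also, since $\cE(x,w)\to1/2$ as $w\to\infty$, the rate \eqref{sumrule} is finite and positive for $\R_\infty(\lambda)<r<1/2$. So $n$ is the correct speed.
\end{rem}

\subsection{Bias correction and selection of $\lambda$}

Let $\beta_\lambda=(S_n+\lambda I_p)^{-1}d$ and $\hat\gamma=1-m^{-1}\tr S_n(S_n+\lambda I_p)^{-1}$. The bias-corrected rule of Wang and Jiang adds $\kappa_n\nu_n(1-\hat\gamma)/\hat\gamma$ to the score with direction $\beta_\lambda$. Its error, and an estimate of $x$ of the kind studied by Zollanvari and Dougherty (2015), are
\begin{equation}\label{bc}
\R^c(\lambda)=\cE\Big(x,\,w-\frac{\kappa_n\nu_n(1-\hat\gamma)}{\hat\gamma\|u\|}\Big),\qquad
\hat x(\lambda)=\frac{\hat\gamma\,\ip u{\eta_0}-\nu_n(1-\hat\gamma)}{\ip u{Wu}^{1/2}} .
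\end{equation}
The estimate is observable, since $\ip u{\eta_0}=d\trans\beta_\lambda$ and $\ip u{Wu}=\beta_\lambda\trans S_n\beta_\lambda$.

Fix $0<\lambda_0<\lambda_1<\infty$, and let $\hat\lambda$ be a measurable maximizer of $\hat x$ on $[\lambda_0,\lambda_1]$. The \emph{regret} of $\lambda$ is $\R^c(\lambda)-\min_{[\lambda_0,\lambda_1]}\R^c$. For a configuration $M$, define $\R^c_M$, $\hat x_M$ and the regret in the same way, with $(\gamma,\nu,\kappa)$ in place of $(\hat\gamma,\nu_n,\kappa_n)$.

\begin{prop}\label{prop:tune}
Assume (C1)--(C4).
\begin{enumerate}
\item[(i)] Let $\hat f\in\cF$ be a fixed continuous function of finitely many statistics $d\trans h_i(S_n)d$, with $h_i$ continuous, and let $\hat f_M$ be its value on $M$. Then $\R(\hat f)$ satisfies the LDP with rate $r\mapsto\inf\{I(M):\R_M(\hat f_M)=r\}$.
\item[(ii)] For $\epsilon>0$, let $c_-$ be the infimum of $I(M)$ over the $M$ for which some maximizer of $\hat x_M$ has regret at least $\epsilon$. Let $c_+$ be the infimum over the $M$ for which every maximizer has regret greater than $\epsilon$. Then $c_->0$, and all limit points of $-n^{-1}\log\pr(\text{regret of }\hat\lambda\ge\epsilon)$ lie in $[c_-,c_+]$.
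\end{enumerate}
\end{prop}

\section{Examples}

\subsection{$\Sigma=I_p$}

Here $H=\delta_1$ and $G=\Delta^2\delta_1$. A configuration of finite rate has $\eta_0=\beta_0e_1$ and $\eta_j=\alpha_je_j+\beta_je_{j+1}$, with orthonormal $e_j$ and positive scalars $\alpha_j,\beta_j$. Put $x_j=\ip\mu{e_j}/\Delta$ and $\zeta_j=\ip{\eta_{-1}-\kappa(\eta_0-\mu)}{e_j}$. The remaining component of $\eta_{-1}$ affects no error rate, so we minimize over it. The Gram determinant of $\eta_0^\perp,\dots,\eta_k^\perp$ is $(1-\sum_{j\le k+1}x_j^2)\prod_{j\le k}\beta_j^2$, and \eqref{Ik} gives
\begin{align*}
2I={}&\frac{\beta_0^2-2\Delta\beta_0x_1+\Delta^2}{\nu}-y-y\log\frac{\beta_0^2(1-\sum_jx_j^2)}{y\nu}+\sum_{j\ge1}\zeta_j^2\\
&+\sum_{j\ge1}\big\{\varphi(\alpha_j^2)+y\varphi(\beta_j^2/y)\big\}.
\end{align*}
The second line is the Laguerre functional of Gamboa, Nagel and Rouault (2016).

At a fixed $\lambda$, write $b=\theta/(\lambda+\theta)$. The last term of \eqref{one} is finite only if $|x|<\Delta$ and $\rho=\theta(x+z)/(\lambda+\theta^2)$, and it then equals
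\[
\frac1{2\sigma^2}\Big(\frac{\rho x}{b\Delta}-\Delta\Big)^2+\frac y2\,\varphi\Big(\frac{\rho^2(1-x^2/\Delta^2)}{y\sigma^2b^2}\Big).
\]

\subsection{One spike}\label{sec:spike}

Let $\Sigma=\diag(\tau,1,\dots,1)$ and $n_1=n_2$, and let $\mu$ be orthogonal to the first axis. Then $H$, $G$ and the limiting error curve do not depend on $\tau$.

Consider the endpoint $f_\infty$, for which $u=\Sigma\eta_0$. Let $a$ be the first coordinate of $\eta_0$, let $c$ be its coordinate along $\mu$, and let $y\nu s$ be the squared norm of the rest. These variables are independent, with rates $a^2/(2\nu)$, $(c-\Delta)^2/(2\nu)$ and $y\varphi(s)/2$, and
\[
x=\frac{\Delta c}{(\tau^2a^2+c^2+y\nu s)^{1/2}} .
\]
By varying $a$ alone, any error level strictly between the limit and $1/2$ is reached at cost $O(\tau^{-2})$. For $\tau=1$ the cost is a positive constant. Thus one eigenvalue that leaves the limit unchanged can make the exponent arbitrarily small.

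\section{Appendix}

We use four facts about random elements of Polish spaces from Dembo and Zeitouni (1998).
\begin{enumerate}
\item[(L1)] Suppose that $Y_n$ is exponentially tight. Suppose also that, at each point $a$, the lower and upper limits of $n^{-1}\log\pr(Y_n\in U)$ both tend to $-I(a)$ as the neighbourhood $U$ shrinks to $a$. Then the LDP holds with rate $I$ (Theorem 4.1.11 and Lemma 1.2.18).
\item[(L2)] Rates of independent sequences add. A Borel map that is continuous at every point of finite rate preserves the LDP, and the new rate is the infimum over the fibre (Theorem 4.2.1, the remarks after it, and Exercise 4.2.7).
\item[(L3)] If each level of a projective system satisfies the LDP, then so does the projective limit, with the supremum of the rates (Theorem 4.6.1).
\item[(L4)] If $n^{-1}\log\pr\{\mathrm{dist}(Y_n,Y_n')>\epsilon\}\to-\infty$ for all $\epsilon>0$, then an LDP for $Y_n$ passes to $Y_n'$ (Theorem 4.2.13).
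\end{enumerate}
A convergent deterministic parameter satisfies a trivial LDP, so it may be adjoined when applying (L2). Speeds $m$ and $n$ are interchangeable.

\begin{lem}\label{lem:gauss}
Assume (C1)--(C4), and let $g_1,\dots,g_k$ be independent $N(0,I_p/m)$ vectors. The configuration $M^g_n$ of $(\mu,g_1,\dots,g_k)$ satisfies the LDP with rate
\[
\cJ(M)=\frac12\Big\{\sum_{j=1}^k\|g_j\|^2-yk-y\int\log\det\frac{D(t)}y\,dH(t)\Big\}
\]
for admissible $M$, and $\cJ(M)=\infty$ otherwise. Here $D$ is the $H$-density of the absolutely continuous part of the configuration $M^\perp$ of $g_1^\perp,\dots,g_k^\perp$. The only zero of $\cJ$ is $\diag(G,yH,\dots,yH)$.
\end{lem}

\begin{proof}
The total mass of $\tr M_n^g$ is $\Delta^2+\chi^2_{kp}/m$, so the sequence is exponentially tight. We verify the local estimates in (L1).

\emph{Inadmissible points.} If the first entry of $M$ is not $G$, then (C3) excludes a neighbourhood of $M$ for large $n$. If the support or rank condition fails at $t$, choose a short interval $B$ about $t$ whose endpoints are not atoms of $\tr M$. Then $\rank M(B)>N(t)$, while $B$ contains exactly $N(t)$ eigenvalues for large $n$. Rank is lower semicontinuous, so a neighbourhood of $M$ again has probability zero.

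\emph{One interval.} Let $M$ be admissible. Let $\cP$ be a finite partition of $[-1,c_0+1]$ into intervals whose endpoints are not atoms of $\tr M+H$. The matrices $M_n^g(B)$, $B\in\cP$, are independent. Let $p_B=\rank\Pi_B$, so that $p_B/m\to c_B=yH(B)$. With $0/0=0$, put
\[
V_B=M_{gg}(B)-\frac{M_{g\mu}(B)M_{\mu g}(B)}{G(B)},\qquad
\cJ_B=\frac12\Big\{\tr M_{gg}(B)-kc_B-c_B\log\det\frac{V_B}{c_B}\Big\},
\]
where the last term is zero if $c_B=0$. We claim that $M_n^g(B)$ has local rate $\cJ_B$ at $M(B)$.

Suppose that $c_B>0$. Choose an orthonormal basis of the range of $\Pi_B$ in which $\Pi_B\mu$ is a nonnegative multiple of the first vector. The $g\mu$ and $gg$ blocks of $M_n^g(B)$ are then $G_n(B)^{1/2}a$ and $aa\trans+V$, with independent $a\sim N(0,I_k/m)$ and $V\sim\mathrm{Wishart}(I_k/m,p_B-1)$. By Cram\'er's theorem, $(a,V)$ has rate
\[
\tfrac12\{\|a\|^2+\tr V-kc_B-c_B\log\det(V/c_B)\}.
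\]
Now apply (L2). If $G(B)>0$, the fibre is one point, with $V=V_B$. If $G(B)=0$, the minimum over the fibre is at $a=0$. In both cases the rate is $\cJ_B$.

Suppose that $c_B=0$. Then $m\sum_j\|\Pi_Bg_j\|^2$ is chi-square with $o(m)$ degrees of freedom, and Chernoff's inequality gives the upper bound. For the lower bound, note that $\rank M(B)\le\liminf p_B$. Indeed, if the interior of $B$ contains a point with $N(t)=\infty$, then $p_B\to\infty$. Otherwise it meets $\cK$ only in isolated points, and summing over them gives $\rank M(B)\le\sum N(t)\le\liminf p_B$. So for large $n$, $M(B)$ is the Gram matrix of vectors $a_0,\dots,a_k$ in the range of $\Pi_B$. After a rotation, $\|a_0-\Pi_B\mu\|\to0$. Shifting a Gaussian measure on a symmetric set gives
\[
\pr\Big(\max_{j\ge1}\|\Pi_Bg_j-a_j\|<\delta\Big)\ge e^{-m\sum_{j\ge1}\|a_j\|^2/2}\,\pr\Big(\max_{j\ge1}\|\Pi_Bg_j\|<\delta\Big).
\]
The last probability tends to one, which proves the claim.

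\emph{Refinement.} Put $\cJ_\cP=\sum_B\cJ_B$. The map $M'\mapsto(M'(B))_{B\in\cP}$ is continuous at $M$, so the local upper bound holds with $\cJ_\cP$ for every $\cP$. Conversely, each neighbourhood of $M$ contains a set $\{M':\max_B\|M'(B)-M(B)\|<\delta\}$ for some fine $\cP$. The local rate is therefore $\sup_\cP\cJ_\cP$.

Write $g_j=\psi_j(\Sigma)\mu+g_j^\perp$ with $\psi_j\in L^2(G)$. If $\psi_B$ is the $G$-average of $\psi=(\psi_j)$ on $B$, then
\[
V_B=M^\perp(B)+\int_B(\psi-\psi_B)(\psi-\psi_B)\trans dG\ \succeq\ \int_BD\,dH .
\]
Jensen's inequality gives $\cJ_\cP\le\cJ(M)$. Now take nested partitions with mesh tending to zero. By martingale convergence, the step function $M^\perp(B)/H(B)$ tends to $D$ almost everywhere under $H$, and $\sum_B\int_B\|\psi-\psi_B\|^2dG\to0$. So the step function $V_B/H(B)$ tends to $D$ in $H$-measure. It is bounded in $L^1(H)$, so the positive parts of its log-determinant are uniformly integrable. Fatou's lemma gives $\liminf\cJ_\cP\ge\cJ(M)$.

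Finally, if $M^\perp_s$ denotes the singular part of $M^\perp$,
\[
2\cJ(M)=\int\|\psi\|^2dG+\tr M^\perp_s(\cK)+y\int\{\tr(D/y)-k-\log\det(D/y)\}\,dH .
\]
Each term is nonnegative, and this identifies the zero.
\end{proof}

\begin{lem}\label{lem:cont}
Let $u=\Sigma^{1/2}f(S_M)\Sigma^{1/2}\eta_0$. The numbers $\|u\|^2$, $\ip u{W_Mu}$ and $\ip u{\eta_i}$ are jointly continuous in $(M,f)\in\cM_L\times C[0,c_0L]$. If $f\ge c>0$ on $[0,c_0L]$, then $L\|u\|^2\ge\ip u{W_Mu}\ge c^2/L^2$.
\end{lem}

\begin{proof}
We have $\|W_M\|\le L$ and $\|S_M\|\le c_0L$, so $\|u\|\le c_0\sqrt L\,\|f\|_\infty$. By Weierstrass's theorem it suffices to prove continuity in $M$ for a polynomial $f$. In that case $u=\Sigma f(W_M\Sigma)\eta_0$. For $i\ge0$ the sum $W_M\Sigma\eta_i=\sum_{j\ge1}J_{ij}\eta_j$ has at most three terms. Hence $u$ is a finite combination of the vectors $\Sigma\eta_j$, with coefficients that are polynomials in the entries of $J$. All three quantities are then polynomials in finitely many moments of $M$.

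For the last claim, put $\xi_0=\Sigma^{1/2}\eta_0$. Then
\[
\ip u{W_Mu}=\ip{\xi_0}{S_Mf(S_M)^2\xi_0}\ge c^2\ip{\xi_0}{S_M\xi_0}=c^2J_{01}^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:model}}

We use one step of Bartlett's decomposition. Let $P$ be an orthogonal projection, let $e$ be a unit vector in its range, and put $P'=P-ee\trans$. Let $V=Y\trans Y$, where $Y$ has $l\ge1$ independent $N(0,P/m)$ rows. Put $\alpha=\|Ye\|$, $a=Ye/\alpha$ and $\eta=Ve/\alpha$. Then
\[
\eta=\alpha e+(YP')\trans a,\qquad V-\eta\eta\trans=(YP')\trans(I-aa\trans)(YP').
\]
Since $YP'$ is independent of $Ye$, the variables
\begin{equation}\label{bart}
m\alpha^2\sim\chi^2_l,\qquad \eta-\alpha e\sim N(0,P'/m),\qquad V-\eta\eta\trans\sim\mathrm{Wishart}(P'/m,l-1)
\end{equation}
are independent.

Let $W_j=\Sigma^{-1/2}S^{(j)}\Sigma^{-1/2}$, and fix $1\le j\le k_n$. Assume inductively that $\eta_0,\dots,\eta_{j-1}$ are linearly independent, and that $W_{j-1}\sim\mathrm{Wishart}(P_{j-1}/m,m-j+1)$ given $\eta_{-1},\dots,\eta_{j-1}$. This holds for $j=1$.

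The vectors $e_1,\dots,e_j$ in \eqref{model} are the Gram--Schmidt basis of $\Sigma\eta_0,\dots,\Sigma\eta_{j-1}$. So $e_j$ is well defined, and it is fixed by the conditioning. As $W_{j-1}=W_{j-1}P_{j-1}$, the recursion \eqref{rec} reads
\[
\eta_j=W_{j-1}e_j/(e_j\trans W_{j-1}e_j)^{1/2}.
\]
Thus \eqref{bart} gives the transition \eqref{model} and the conditional law of $W_j$.

If a vector $a$ lies both in $\operatorname{span}(\eta_0,\dots,\eta_{j-1})$ and in the range of $P_j$, then $a\trans\Sigma a=0$, so $a=0$. Hence this span meets $\alpha_je_j+\operatorname{range}P_j$ in at most one point. For $j<p$ that point has probability zero, which completes the induction.

At $j=k_n$ either no degrees of freedom remain or $P_j=0$. So $W_{k_n}=0$. Finally, $\eta_j$ is orthogonal to $e_1,\dots,e_{j-1}$, hence to $\Sigma\eta_0,\dots,\Sigma\eta_{j-2}$, and
\begin{equation}\label{off}
\ip{\eta_j}{\Sigma\eta_{j-1}}=\alpha_j\|P_{j-1}\Sigma\eta_{j-1}\|>0 .
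\end{equation}
This gives the tridiagonal structure. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: finite blocks.} Fix $k$. By Lemma \ref{lem:gauss} and (L2), the pair consisting of $(\alpha_1,\dots,\alpha_k)$ and the configuration $M^g$ of $(\mu,g_{-1},\dots,g_k)$ satisfies the LDP with rate
\begin{equation}\label{source}
\frac12\sum_{j=1}^k\varphi(\alpha_j^2)+\cJ(M^g).
\end{equation}
The operations \eqref{start} and \eqref{model} make sense for any configuration, provided that no denominator vanishes. Adjoin the parameters $(\nu_n,\kappa_n,m/n)\to(\nu,\kappa,1)$.

Each $e_j$ is a linear combination of $\Sigma\eta_0,\dots,\Sigma\eta_{j-1}$, and $\eta_j-g_j$ is a linear combination of $e_1,\dots,e_j$. Order the indices as $-2,0,-1,1,\dots,k$. The resulting configuration is then
\[
dM(t)=C(t)\,dM^g(t)\,C(t)\trans ,
\]
where $C(t)$ is a lower triangular matrix of polynomials. At the limiting parameters its diagonal is $(1,\sqrt\nu,1,\dots,1)$. It follows that $M$ is admissible if and only if $M^g$ is. The projection $\eta\mapsto\eta^\perp$ commutes with $\Sigma$ and annihilates $\mu$, so
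\begin{equation}\label{detD}
\det D_k(t)=\nu\det D(t)\qquad H\text{-almost everywhere}.
\end{equation}

Suppose that \eqref{source} is finite. Then $D\succ0$ almost everywhere. If $\eta_0,\dots,\eta_{j-1}$ have been constructed, triangularity shows that the density $\tilde D$ for $\eta_0^\perp,\dots,\eta_{j-1}^\perp$ is positive definite almost everywhere. Since $H\ne\delta_0$,
\begin{equation}\label{gram}
\Gamma_j\succeq\int t^2\tilde D\,dH\succ0 .
\end{equation}
So $e_j$ is defined, and by induction no denominator vanishes. The coefficients of $C$ are then continuous functions of the $\alpha_j$, the parameters and finitely many moments of $M^g$. Therefore (L2) applies, and the block of $M_n$ with indices up to $k$ satisfies an LDP.

\emph{Step 2: its rate is $I_k$.} By \eqref{off} and \eqref{detD}, the image of a point of finite rate satisfies (a)--(c). Conversely, let $M$ satisfy (a)--(c). By \eqref{gram} the vectors $e_j$ are defined, and they are determined by $M$. Every preimage has
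\[
g_0=\frac{\eta_0-\mu}{\sqrt\nu},\qquad g_{-1}=\eta_{-1}-\kappa(\eta_0-\mu),\qquad \alpha_j=\ip{\eta_j}{e_j},
\]
and $\|g_j\|^2\ge\|P_jg_j\|^2=\|\eta_j\|^2-\alpha_j^2$ for $j\ge1$. By (b), $\alpha_j>0$ and $\eta_j\perp e_i$ for $i<j$. So $g_j=\eta_j-\alpha_je_j$ defines a preimage, and it attains equality.

By \eqref{detD}, the log-determinant term is the same for all preimages. By \eqref{off},
\[
\prod_{j=1}^k\alpha_j^2=\frac{\prod_{j=1}^kJ_{j-1,j}^2}{\det\Gamma_k}.
\]
Substituting in \eqref{source} gives \eqref{Ik}.

\emph{Step 3: proof of (i).} By (L3), $M_n$ satisfies the LDP with rate $\sup_kI_k$. The sequence $I_k$ is nondecreasing, because each is a contraction of the next. The rate \eqref{source} vanishes only when all $\alpha_j=1$ and $M^g=\diag(G,yH,\dots,yH)$. So each $I_k$ has one zero. These zeros are consistent and do not involve $N$, and together they define $M_*$.

The Gram matrix of $M_n$ has norm at most $\Delta^2+\|\eta_{-1}\|^2+\|\eta_0\|^2+\|W\|$. The vector norms have chi-square tails, and
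\[
\pr(\|W\|^{1/2}>1+\sqrt{p/m}+t)\le e^{-mt^2/2}.
\]
Moreover, $J_{01}$ is continuous and positive on each compact level set of $I_1$, so $\inf\{I_1:J_{01}\le1/L\}\to\infty$. Consequently
\begin{equation}\label{tight}
a_L:=-\limsup_n n^{-1}\log\pr(M_n\notin\cM_L)\longrightarrow\infty\qquad(L\to\infty).
\end{equation}
The LDP lower bound on the open complement of $\cM_L$ gives $I\ge a_L$ there. So each level set lies in some $\cM_L$.

\emph{Step 4: proof of (ii).} Let $F$ map $\bigcup_L\cM_L$ into a metric space, and suppose that it is continuous on each $\cM_L$. We show that $F(M_n)$ satisfies the LDP with the contracted rate.

If $A$ is closed, then $\cM_L\cap F^{-1}A$ is closed. Hence
\[
\limsup_n n^{-1}\log\pr\{F(M_n)\in A\}\le-\min\big(\inf_{F^{-1}A}I,\ a_L\big),
\]
and we let $L\to\infty$. If $A$ is open, take $M$ with $F(M)\in A$ and $I(M)<\infty$, and choose $L$ with $a_L>I(M)$. Then $M\in\cM_L$, and there is an open set $U\ni M$ with $F(U\cap\cM_L)\subset A$. Thus
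\[
\pr\{F(M_n)\in A\}\ge\pr(M_n\in U)-\pr(M_n\notin\cM_L)\ge e^{-nI(M)-o(n)} .
\]
The level sets of the contracted rate are continuous images of those of $I$, so they are compact.

By Lemma \ref{lem:cont}, $\R_M(f)$ is jointly continuous on $\cM_L\times\cF$. Since $\cF$ is compact, the map $M\mapsto\R_M\in C(\cF)$ is continuous on $\cM_L$. This proves (ii).

\emph{Step 5: proof of (iii).} The rate $I_\cF$ has compact level sets and the single zero $\R_{M_*}$, so $c(\epsilon)>0$. By (ii), the limit points of the left side of \eqref{tail} lie between $-c(\epsilon+)$ and $-c(\epsilon)$. As $c$ is monotone, these agree for all but countably many $\epsilon$.

Theorem \ref{thm:one}, whose proof does not use (iii), gives $\R(f_\lambda)\to\R_\infty(\lambda)$ in probability. Hence $\R_{M_*}(f_\lambda)=\R_\infty(\lambda)$.

Finally, assume only (C1)--(C3), and suppose that the left side of \eqref{tail} tends to zero along a subsequence. Condition (C4) holds along a further subsequence, and $M_*$ is unchanged. This contradicts $c(\epsilon)>0$. \hfill$\square$

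\subsection{Proof of Theorem \ref{thm:one}}

Put $A=\lambda\Sigma^{-1}$, so that $(W+A)u=\eta_0$. Write $r=\|u\|$, $e=u/r$, $P=I_p-ee\trans$ and $s=e\trans We=\theta^2$. On the event $M_n\in\cM_L$, Lemma \ref{lem:cont} and its proof confine $r$ and $\rho$ to a compact subset of $(0,\infty)$, while $|x|\le\Delta$ and $|z|\le\sqrt L+\Delta$. By \eqref{tight}, $\omega_n$ is exponentially tight in $\Omega$.

\emph{Step 1: the density of $(u,s)$.} Let $\phi_k(\cdot\,;v)$ be the $N(0,vI_k)$ density, and let $\chi_m$ be the density of $\chi^2_m/m$. Given $W$, the vector $u$ has density
\[
\det(W+A)\,\phi_p\big((W+A)u-\mu;\nu_n/m\big).
\]
Fix the argument $u$. By \eqref{bart}, $W=hh\trans+W'$ with $h=\sqrt s\,e+g$, where $s\sim\chi_m$, $g\sim N(0,P/m)$ and $W'\sim\mathrm{Wishart}(P/m,m-1)$ are independent. The component of $(W+A)u-\mu$ along $e$ is $z=rs+e\trans(Au-\mu)$. Its orthogonal component is $r\sqrt s\,g+P(Au-\mu)$. Integrating out $g$ and $W'$ shows that $(u,s)$ has density
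\begin{equation}\label{dens}
\chi_m(s)\,\phi_1(z;\nu_n/m)\,\phi_{p-1}\big(P(Au-\mu);\sigma_n^2/m\big)\,E\det(A+Y\trans Y),\qquad\sigma_n^2=\nu_n+r^2s .
\end{equation}
Here $Y$ has $m$ independent Gaussian rows. The first has mean $\sqrt s\,e-r\sqrt s\,P(Au-\mu)/\sigma_n^2$ and covariance $\nu_nP/(m\sigma_n^2)$. The others are $N(0,P/m)$.

\emph{Step 2: the determinant.} Let $F(Y)=\log\det(A+Y\trans Y)-\log\det A$. This is the sum of $\log(1+t^2)$ over the singular values $t$ of $YA^{-1/2}$. So $F$ is $(mc_0/\lambda)^{1/2}$-Lipschitz in the Frobenius norm. The covariance of $Y$ is at most $I/m$, and Gaussian concentration gives
\[
EF(Y)\le\log Ee^{F(Y)}\le EF(Y)+c_0/(2\lambda).
\]
Let $Z$ be an $m\times p$ matrix of independent $N(0,1/m)$ entries, and take the last $m-1$ rows of $Y$ from $ZP$. Then $E\|Y-Z\|_F^2=O(1)$ whenever $s$ and $\|P(Au-\mu)\|$ are bounded. Uniformly on such sets,
\[
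\log E\det(A+Y\trans Y)=\log\det A+EF(Z)+O(\sqrt m).
\]
Since $0\le EF(Z)\le pc_0/\lambda$, every subsequence has a further subsequence along which $EF(Z)/m$ has a limit $c$. We work along it. Step 4 will show that $c=\Psi(\gamma)$, so the conclusion holds for the full sequence.

\emph{Step 3: local rates.} Fix $\omega_0=(x_0,z_0,\theta_0,\rho_0)\in\Omega$, and let $\sigma_0$ and $T_0$ be the associated quantities in \eqref{one}. Put $b=b_{\theta_0}$ and $q=(A+\theta_0I_p)u$. Then $\theta_0u=b(\Sigma)q$ and
\[
\|P(Au-\mu)\|^2=\|q-\mu\|^2-l^2,\qquad l=e\trans(q-\mu)=z+(\theta_0-s)r .
\]
Also
\[
T(q):=\big(q\trans b(\Sigma)q,\ q\trans b(\Sigma)^2q,\ \mu\trans b(\Sigma)q\big)=\theta_0r\,(x+l,\ \theta_0r,\ x).
\]
Thus $\omega\mapsto(T(q),s)$ is a homeomorphism of $\Omega$ onto $\{T_2>0,\ s>0\}$, and it sends $\omega_0$ to $(T_0,\theta_0^2)$.

The density of $(q,s)$ is \eqref{dens} divided by $\det(A+\theta_0I_p)$. Consider the set where $\|T(q)-T_0\|<\delta$, $|s-\theta_0^2|<\delta$ and $\|q\|\le L'$. For fixed $L'$, the density equals
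\[
\exp\{-m(E_0+O(\delta)+o(1))\}\,\phi_p(q-\mu;\sigma_0^2/m)
\]
uniformly on this set. Here, with $l_0=z_0+(1-\theta_0)\rho_0$,
\[
E_0=\frac{\varphi(\theta_0^2)}2+\frac{z_0^2}{2\nu}-\frac{l_0^2}{2\sigma_0^2}+y\int\log(1+\theta_0t/\lambda)\,dH-c
=\Psi(\theta_0)-c+\frac{\{\rho_0z_0-\nu(1-\theta_0)\}^2}{2\nu\sigma_0^2}.
\]
The second equality uses $\varphi(\theta^2)=(1-\theta)^2+2\varphi(\theta)$ and
\[
(1-\theta)^2+\frac{z^2}\nu-\frac{\{z+(1-\theta)\rho\}^2}{\nu+\rho^2}=\frac{\{\rho z-\nu(1-\theta)\}^2}{\nu(\nu+\rho^2)} .
\]

Under the Gaussian density, $q=\mu+\sigma_0g_1$, and $T(q)$ is a continuous linear function of the configuration of $(\mu,g_1)$. Apply Lemma \ref{lem:gauss} with $k=1$, and put $\chi=1+\sigma_0\psi_1$ and $\pi=M^\perp$. The support and rank conditions say exactly that $\pi$ is carried by $\cK\setminus\cK_1$. By (L2), $T(q)$ has rate $\Lambda_{\theta_0,\sigma_0}$.

The event $\|q\|>L'$ has an exponent that tends to infinity with $L'$ under both laws. For the true law this follows from $q=\eta_0-Wu+\theta_0u$ and \eqref{tight}. Integrate the density and let $n\to\infty$, $\delta\to0$ and $L'\to\infty$, in that order. The local rate at $\omega_0$ is $E_0+\Lambda_{\theta_0,\sigma_0}(T_0)$. By (L1), $\omega_n$ satisfies the LDP with rate $\mathcal I_\lambda+\Psi(\gamma)-c$.

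\emph{Step 4: the zero.} The function $\theta\Psi'(\theta)=\theta-1+y\int b_\theta\,dH$ is strictly increasing. So $\gamma$ is the only minimizer of $\Psi$, and all three terms in \eqref{one} are nonnegative.

At $\theta=\gamma$, the third term vanishes exactly when $\chi=1$ and $\pi=yH$ satisfy the constraints in \eqref{primal}. This means that
\[
\rho x=\int b_\gamma\,dG,\qquad \rho^2=\int b_\gamma^2\,dG+\sigma^2y\int b_\gamma^2\,dH,\qquad \rho z+(1-\gamma)\rho^2=\sigma^2(1-\gamma).
\]
Since $y\int b_\gamma^2\,dH\le1-\gamma<1$, the unique solution is \eqref{typ}. It has $\rho z=\nu(1-\gamma)$, so the second term vanishes too. Thus $\min\mathcal I_\lambda=0$, attained only at $\omega_*$. The rate of an LDP has infimum zero, so $c=\Psi(\gamma)$.

By \eqref{start}, $w=\kappa_nz+\zeta_n$, where $\zeta_n=\sqrt{m/n}\,e\trans g_{-1}\sim N(0,1/n)$ is independent of $\omega_n$. By (L2), $\R(f_\lambda)$ has the rate on the right of \eqref{sumrule}. By Theorem \ref{thm:main}(ii) it has the rate on the left. Rates are unique, so \eqref{sumrule} holds.

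\emph{Step 5: duality.} Let $\cK_1$ be empty and $k=1$. The admissible configurations then form a convex set. On this set $\cJ$ is convex, because $M^\perp=M_{gg}-\psi_1^2G$ is concave in $M$. So $\Lambda_{\theta,\sigma}$ is convex and lower semicontinuous, and it equals its biconjugate.

For the pairing $(a_1T_1+a_2T_2+2a_3T_3)/(2\sigma^2)$, its conjugate is
\[
\Lambda^*(a)=\sup_{\chi,\pi}\Big[\frac1{2\sigma^2}\int\{2(1+a_3b_\theta)\chi-Q\chi^2-1\}\,dG-\frac12\int Q\,d\pi+\frac y2+\frac y2\int\log\frac{\pi'}y\,dH\Big].
\]
If $Q>0$ on $\cK$, the maximizers are $\chi=(1+a_3b_\theta)/Q$ and $d\pi=y\,dH/Q$. They give
\[
\Lambda^*(a)=\frac1{2\sigma^2}\Big\{\int\frac{(1+a_3b_\theta)^2}Q\,dG-\Delta^2\Big\}-\frac y2\int\log Q\,dH .
\]
If $Q<0$ somewhere on $\cK$, a large atom of $\pi$ shows that $\Lambda^*(a)=\infty$. If $\min_\cK Q=0$, then $\tau a$ satisfies the strict constraint for $0<\tau<1$, and $\Lambda^*(\tau a)\le\tau\Lambda^*(a)$ by convexity. So these boundary points do not change the biconjugate. This proves \eqref{dual}. \hfill$\square$

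\subsection{Proof of Proposition \ref{prop:tune}}

By Lemma \ref{lem:cont}, the statistics $d\trans h_i(S_n)d$ are continuous functions of the configuration on each $\cM_L$. Hence so is $\R_M(\hat f_M)$. Step 4 of the proof of Theorem \ref{thm:main} gives (i). The same argument gives the LDP for $(\hat x_{M_n},\R^c_{M_n})$ in $C[\lambda_0,\lambda_1]^2$.

By Silverstein (1995), under (C1) and (C2), $\hat\gamma(\lambda)\to\gamma(\lambda)$ almost surely. The convergence also holds in mean, since $0\le\hat\gamma\le1$. Write $W=Z\trans Z$ as above. Then $m(1-\hat\gamma)$ is the sum of $t^2/(t^2+\lambda)$ over the singular values $t$ of $Z\Sigma^{1/2}$. So $\hat\gamma$ is an $O(1/m)$-Lipschitz function of the standard Gaussian matrix $\sqrt mZ$, and
\[
\pr(|\hat\gamma-E\hat\gamma|>\delta)\le2e^{-c'm^2\delta^2}.
\]
As $\hat\gamma$ is monotone in $\lambda$ and $\gamma$ is continuous, a finite grid gives
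\[
n^{-1}\log\pr\Big(\sup_{[\lambda_0,\lambda_1]}|\hat\gamma-\gamma|>\delta\Big)\to-\infty\qquad\text{for all }\delta>0.
\]
By Lemma \ref{lem:cont}, \eqref{tight} and (L4), the LDP passes to the pair $(\hat x,\R^c)$ in \eqref{bc}.

Since $[\lambda_0,\lambda_1]$ is compact, the set of pairs for which some maximizer has regret at least $\epsilon$ is closed. For the same reason, the set for which every maximizer has regret greater than $\epsilon$ is open. The event in (ii) lies between these two sets, which gives the bounds $c_-$ and $c_+$.

In probability, $M_n\to M_*$, $\omega_n\to\omega_*$ and $\zeta_n\to0$. So $M_*$ has $\omega=\omega_*$, $\|u\|=\rho_*/\gamma$ and $w=\kappa z_*$ for every $\lambda$. Substituting in \eqref{bc} gives
\[
\hat x_{M_*}(\lambda)=x_*(\lambda),\qquad \R^c_{M_*}(\lambda)=\Phi(-x_*(\lambda)/2).
\]
Hence every maximizer of $\hat x_{M_*}$ has regret zero. The closed set above therefore misses the only zero of the rate, and $c_->0$. \hfill$\square$

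\end{document}
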